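# A Short Convergence Proof for the Semi-smooth Newton Method for Minimal Effort Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito and Kunisch established local superlinear convergence of a semi-smooth Newton method for regularized minimal effort problems with linear dynamics and quadratic cost. We give a short proof that uses no results from nonsmooth analysis. As in their work, the terminal matrix is invertible, the control bounds at the solution are positive, and the system is controllable through the unsaturated controls. Their smallness condition on the regularization parameter is not needed. The inverse of the Newton derivative is bounded uniformly for adjoint states near the solution and for control bounds in compact subsets of an explicit region containing the solution. An example shows that some such restriction on the bounds is necessary.

## 1 Introduction

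This note concerns the regularized minimal effort problem

$$
(P_\varepsilon)\qquad
\begin{cases}
\min & \frac12\sum_{j=1}^m\gamma_j^2+\frac\varepsilon2\sum_{j=1}^m\gamma_j\int_0^T u_j^2\,dt\\[2pt]
\text{subject to} & \dot x=Ax+B(\gamma u)\ \text{ on }(0,T),\\
& x(0)=x_0,\quad Gx(T)+d=0,\\
& u(t)\in[-1,1]^m,\quad \gamma\in[0,\infty)^m,
\end{cases}
$$

where $\varepsilon>0$, $A,G\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $x_0,d\in\mathbb R^n$ and $(\gamma u)_j=\gamma_ju_j$. The main result of Ito and Kunisch [IK, Theorems 5.1 and 5.2] states that a semi-smooth Newton method for the optimality system is well posed and converges locally superlinearly. It assumes a controllability condition and $\varepsilon T<2$, together with standing hypotheses under which $G$ is invertible and the optimal $\gamma_j$ are positive. Our references to [IK] are to the preprint of December 2, 2010; the journal version may differ.

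The proof in [IK] reduces the Newton equation to an explicit block system of order $n+m$, estimates this system using $\varepsilon T<2$, and perturbs a Gramian. It then writes the nonlinearities as nested maxima and minima and invokes three outside results: Newton differentiability of the minimum between Lebesgue spaces, a chain rule, and an abstract convergence theorem. We replace these steps by three observations.

1. The increment of $\gamma$ can be eliminated. What remains is a linear map on $\mathbb R^n$, and it is coercive because $a(a+b)\ge-b^2/4$. The equation for $\gamma$ guarantees that the negative term is absorbed, whatever $\varepsilon$ and $T$ are. No matrix or right-hand side has to be computed.
2. Outside one small set of times, the saturation function $\sigma$ is linearized exactly and unsaturated controls stay unsaturated. This single fact gives both the stability of the controllability condition and the remainder estimate.
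3. Both nonlinearities in [IK] have the form $a\,\sigma(s)$, so one algebraic identity takes the place of the chain rule.

Two statements in [IK] need correction. First, the bound on the inverse is stated there for all $\gamma\in\mathbb R^m$. In that form it is false. We prove it on compact subsets of a region that contains the solution, and the convergence theorem loses nothing by this. Second, the optimality system in [IK] lacks one term. We treat the printed system and the exact one together.

Minimum effort problems go back at least to [N]. Semi-smooth Newton methods for their elliptic and hyperbolic counterparts are analyzed in [CIK, KK]. The recent papers [W, JLN] treat strongly convex control problems without a terminal equality constraint or unknown bounds.

Several of our ingredients are borrowed. Using the terminal adjoint value as unknown, together with the Gramian on the unsaturated set, is due in this context to [IK]. Pairing the state with the adjoint state is classical. Exceptional sets like the one in Lemma 3.1 appear in [HIK, U], and [U] relates their measure to the order of convergence. The final contraction argument is the usual one for Newton methods.

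Section 2 fixes the equations and assumptions. Section 3 states the two theorems and proves convergence, and Section 4 contains the example. The bound on the inverse is proved in the Appendix.

## 2 Problem statement and optimality system

Throughout, $\varepsilon>0$ is arbitrary and $G$ is invertible. Scalar functions and products of vectors act coordinate-wise, a dot denotes the Euclidean inner product, and integrals are over $(0,T)$. We write $|s|_\infty=\max_{j,t}|s_j(t)|$. For $s\in\mathbb R$ put

$$
\sigma(s)=\max\big(-1,\min(1,s/\varepsilon)\big),\qquad
\chi(s)=\begin{cases}1&\text{if }|s|<\varepsilon,\\0&\text{if }|s|\ge\varepsilon,\end{cases}
\qquad \sigma'=\chi/\varepsilon .
$$

Thus $\sigma$ is the function $sgn_\varepsilon$ of [IK]. For $\theta\in\{0,1\}$ define

$$
N(s)=s\,\sigma(s)-(1-\theta)\tfrac\varepsilon2\,\sigma(s)^2,\qquad N'=\sigma\,(1+\theta\chi).
$$

Since $s\,\sigma(s)\ge\varepsilon\,\sigma(s)^2$, in both cases

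$$
N\ge\tfrac\varepsilon2\,\sigma^2. \tag{2.1}
$$

Let

$$
\begin{aligned}
Z&=W^{1,2}(0,T;\mathbb R^n)^2\times L^2(0,T;\mathbb R^m)\times\mathbb R^m,\\
Y&=L^2(0,T;\mathbb R^n)^2\times L^2(0,T;\mathbb R^m)\times\mathbb R^n\times\mathbb R^m .
\end{aligned}
$$

For $z=(x,p,v,\gamma)\in Z$ we always write $s=B^Tp$, and likewise $s^*=B^Tp^*$. The system to be solved is $F(z)=0$ with $x(0)=x_0$, where $F:Z\to Y$ is given by

$$
F(z)=\begin{pmatrix}
\dot x-Ax-Bv\\
-\dot p-A^Tp\\
v+\gamma\,\sigma(s)\\
Gx(T)+d\\
\gamma-\int N(s)\,dt
\end{pmatrix}.
$$

For $\theta=1$ this is the system [IK, (5.2), (5.4)]. For $\theta=0$ it is the exact optimality system of $(P_\varepsilon)$, with $v=\gamma u$. To see this, let $\mu$ be the multiplier of the terminal constraint and let $-\dot p=A^Tp$, $p(T)=G^T\mu$. Up to a constant the Lagrangian equals

$$
\sum_{j=1}^m\Big(\tfrac12\gamma_j^2+\gamma_j\int\big(\tfrac\varepsilon2u_j^2+s_ju_j\big)\,dt\Big).
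$$

If all $\gamma_j>0$, the first order conditions are $u=-\sigma(s)$ and $\gamma=\int(s\,\sigma(s)-\frac\varepsilon2\sigma(s)^2)\,dt$. The last term is absent from [IK, (4.5)]. All results of Section 3 hold for both values of $\theta$.

The controllability condition of [IK] at an adjoint state $p^*$ is

$$
\text{(C)}\qquad \dot x=Ax+B\big(\chi(s^*)u\big)\ \text{ is controllable on }[0,T].
$$

It says that $u\mapsto\int e^{A(T-t)}B(\chi(s^*)u)\,dt$ maps $L^2(0,T;\mathbb R^m)$ onto $\mathbb R^n$. The adjoint of this map is then injective, so there is $\lambda>0$ such that for all $\xi\in\mathbb R^n$

$$
\sum_{j=1}^m\int\chi(s_j^*)\,y_j^2\,dt\ge\lambda|\xi|^2,\qquad\text{where } y(t)=B^Te^{A^T(T-t)}\xi . \tag{2.2}
$$

## 3 Semi-smooth Newton method

Let $Z_0$ be the space of all $h=(\delta x,\delta p,\delta v,\delta\gamma)\in Z$ with $\delta x(0)=0$. The Newton derivative $G_F(z):Z_0\to Y$ is defined as in [IK, (5.5)]. With $y=B^T\delta p$, the equation $G_F(z)h=w$ reads

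$$
\begin{aligned}
\text{(a)}\quad&\tfrac{d}{dt}\delta x-A\,\delta x-B\,\delta v=w_1,\qquad\delta x(0)=0,\\
\text{(b)}\quad&-\tfrac{d}{dt}\delta p-A^T\delta p=w_2,\\
\text{(c)}\quad&\delta v+\delta\gamma\,\sigma(s)+\gamma\,\sigma'(s)\,y=w_3,\\
\text{(d)}\quad&G\,\delta x(T)=w_4,\\
\text{(e)}\quad&\delta\gamma-\textstyle\int N'(s)\,y\,dt=w_5 .
\end{aligned}
\tag{3.1}
$$

Starting from $z^0\in Z$ with $x^0(0)=x_0$, the iteration is

$$
z^{k+1}=z^k-G_F(z^k)^{-1}F(z^k). \tag{3.2}
$$

**Theorem 3.1.** *(Uniform bound for the inverse) Let $G$ be invertible and let $p^*\in C([0,T];\mathbb R^n)$ satisfy* (C). *Let $\Gamma\subset\mathbb R^m$ be a compact set whose elements satisfy*

$$
4\gamma_j>\theta\varepsilon\int\sigma(s_j^*)^2\,dt,\qquad j=1,\dots,m. \tag{3.3}
$$

*Then there are a constant $K$ and a neighborhood $U$ of $p^*$ in $C([0,T];\mathbb R^n)$ such that $G_F(z)$ is bijective and*

$$
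\|G_F(z)^{-1}\|_{\mathcal L(Y,Z_0)}\le K
$$

*for all $z=(x,p,v,\gamma)\in Z$ with $p\in U$ and $\gamma\in\Gamma$.*

The proof is in the Appendix. It shares one lemma with the convergence proof. Given $s^*\in C([0,T];\mathbb R^m)$, put

$$
E_r=\big\{t\in[0,T]:\ 0<\big||s_j^*(t)|-\varepsilon\big|\le r\ \text{ for some }j\big\},\qquad \omega(r)=\operatorname{meas}E_r .
$$

**Lemma 3.1.** *We have $\omega(r)\to0$ as $r\to0^+$. If $|s-s^*|_\infty\le r\le\varepsilon$, then outside $E_r$*

$$
\chi(s)\ge\chi(s^*)\qquad\text{and}\qquad\sigma(s)-\sigma(s^*)=\sigma'(s)(s-s^*).
$$

*Proof.* The sets $E_r$ decrease to the empty set, which gives the first claim. Fix $j$ and $t\notin E_r$ with $s_j(t)\ne s_j^*(t)$. The points $\pm\varepsilon$ cut $\mathbb R$ into three open intervals, and $\sigma$ is affine on the closure of each.

If $|s_j^*(t)|\neq\varepsilon$, then $s_j^*(t)$ is at distance more than $r$ from $\pm\varepsilon$, so $s_j(t)$ and $s_j^*(t)$ lie in the same interval. If $|s_j^*(t)|=\varepsilon$, then $\chi(s_j^*(t))=0$, and $s_j(t)$ lies in an interval with endpoint $s_j^*(t)$. In either case both relations hold. □

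**Theorem 3.2.** *(Superlinear convergence) Let $\varepsilon>0$ and let $G$ be invertible. Let $z^*\in Z$ satisfy $F(z^*)=0$ and $x^*(0)=x_0$. Assume* (C) *and $\gamma_j^*>0$ for all $j$. Then for every $z^0$ sufficiently close to $z^*$ with $x^0(0)=x_0$, the iteration* (3.2) *is well defined and converges $q$-superlinearly to $z^*$ in $Z$.*

*Proof.* The last equation of $F(z^*)=0$ and (2.1) give

$$
4\gamma_j^*>2\gamma_j^*\ge\varepsilon\int\sigma(s_j^*)^2\,dt .
$$

Hence Theorem 3.1 applies with $\Gamma$ a small closed ball around $\gamma^*$.

Let $z\in Z$ satisfy $x(0)=x_0$, with $e=|z-z^*|_Z$ small. Since $W^{1,2}$ embeds into $C$, we have $p\in U$ and $|s-s^*|_\infty\le ce\le\varepsilon$ for a fixed constant $c$. The next iterate $z^+$ is therefore defined, and

$$
z^+-z^*=-G_F(z)^{-1}R,\qquad R=F(z)-F(z^*)-G_F(z)(z-z^*).
$$

Put $\rho=\sigma(s)-\sigma(s^*)-\sigma'(s)(s-s^*)$. Its coordinates are bounded by $2ce/\varepsilon$, and by Lemma 3.1 they vanish outside $E_{ce}$. Thus $|\rho|_{L^2}\le C\,\omega(ce)^{1/2}e$, where $C$ denotes constants independent of $z$.

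The affine terms of $F$ contribute nothing to $R$. For $\theta=1$ the other terms are $a\,\sigma(s)$ with $a=\gamma$ and, under the integral, with $a=s$. For both, the remainder is

$$
\begin{aligned}
&a\,\sigma(s)-a^*\sigma(s^*)-\big[(a-a^*)\,\sigma(s)+a\,\sigma'(s)(s-s^*)\big]\\
&\qquad=a\rho-(a-a^*)\big(\sigma(s)-\sigma(s^*)\big).
\end{aligned}
$$

Here $a$ is bounded and the last product is $O(e^2)$, uniformly in $t$. For $\theta=0$ the term $\gamma\,\sigma(s)$ is the same. The function $N$ then has the Lipschitz derivative $\sigma$, so its remainder is $O(e^2)$. In both cases $|R|_Y\le C(\omega(ce)^{1/2}+e)\,e$, and so

$$
|z^+-z^*|_Z\le KC\big(\omega(ce)^{1/2}+e\big)\,e. \tag{3.4}
$$

The factor in front of $e$ tends to zero with $e$. Choose a ball around $z^*$ on which (3.4) holds and this factor is at most $\frac12$. Iterates starting in this ball stay in it and converge to $z^*$, and by (3.4) they do so superlinearly. □

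**Remark 3.1.** Theorem 3.2 adds no hypothesis to those of [IK]. Their optimality system is derived in [IK, Proposition 4.3] under positivity of the $\gamma_j$ and a regular point condition. The latter forces the square matrix $G$ to be onto, and $G^{-1}$ is used in [IK, (7.3)].

Estimate (3.4) also gives a rate.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, the convergence has $q$-order at least $1+\frac1{2n}$.*

*Proof.* By (3.4) it suffices to show that $\omega(r)=O(r^{1/n})$. A constant coordinate $s_j^*$ contributes nothing to $E_r$ for small $r$.

If $s_j^*$ is not constant, we use $-\dot p^*=A^Tp^*$ and the Cayley–Hamilton theorem. They show that $\dot s_j^*$ is a nonzero solution of a homogeneous linear differential equation of order $n$ with constant coefficients. Hence the derivatives of $s_j^*$ of orders $1,\dots,n$ have no common zero. Each function $f=s_j^*\pm\varepsilon$ thus has finitely many zeros $t_i$ in $[0,T]$. Near $t_i$ it satisfies $|f(t)|\ge c_i|t-t_i|^n$ with $c_i>0$, and elsewhere it is bounded away from zero. Therefore $\operatorname{meas}\{|f|\le r\}=O(r^{1/n})$. □

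## 4 An example

This section is not used in the proofs. It shows that Theorem 3.1 cannot hold for all $\gamma\in\mathbb R^m$, as stated in [IK, Theorem 5.1], or even for all positive $\gamma$. In [IK] the factor $\gamma$ in (7.3) is missing from the matrix (7.6). The computation there thus corresponds to $\gamma=(1,\dots,1)$, which satisfies (3.3) whenever $\varepsilon T<4$.

Take $\theta=1$, $T=2$, any $\varepsilon>0$, $G=I$, $x_0=0$, and write $\tau=T-t$. Let

$$
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
B=\begin{pmatrix}0&1\\1&5\end{pmatrix},\qquad
p^*=\varepsilon\begin{pmatrix}1\\ \tau\end{pmatrix},\qquad\text{so that}\quad
s^*=\varepsilon\begin{pmatrix}\tau\\1+5\tau\end{pmatrix}.
$$

Put $\gamma^*=\int N(s^*)\,dt=\varepsilon(\frac{11}6,12)$ and $v^*=-\gamma^*\sigma(s^*)$. Let $x^*$ be the corresponding state and set $d=-x^*(T)$. Then $F(z^*)=0$. The second control is always saturated. The first is unsaturated for $\tau<1$, and (C) holds because $y_1=\tau\xi_1+\xi_2$ in (2.2). We consider (3.1) at $p=p^*$ with $\gamma$ variable.

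*Positivity of $\gamma$ does not give invertibility.* For $\delta p=e^{A^T\tau}\xi$, the homogeneous equations (e), (c), (a) give $\delta x(T)=-M\xi$ with

$$
M=\frac{\gamma_1}{\varepsilon}\begin{pmatrix}1/3&1/2\\1/2&1\end{pmatrix}
+\begin{pmatrix}11/6&12\\3/2&10\end{pmatrix}\begin{pmatrix}13/6&2\\12&10\end{pmatrix}.
$$

The determinant equals $-\frac79$ at $\gamma_1=0$ and is positive for large $\gamma_1$. So $G_F$ has a nontrivial kernel for some $\gamma_1>0$.

*The bound is not uniform for large $\gamma$.* Let $\varphi\ne0$ be smooth, supported in $0<\tau<1$, and orthogonal to $1$ and $\tau$. Define $\delta p$ by $B^T\delta p=(\varphi,0)$. Put $\delta\gamma=0$ and $\delta v=-\frac{\gamma_1}\varepsilon(\varphi,0)$, and let $\delta x$ solve (a) with $w_1=0$. Then

$$
G_Fh=\big(0,\,-\tfrac d{dt}\delta p-A^T\delta p,\,0,\,0,\,0\big)
$$

does not depend on $\gamma$, while $|h|_Z\to\infty$ as $\gamma_1\to\infty$.

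## 5 Appendix

*Proof of Theorem 3.1.* Let $c_0=\max_{0\le t\le T}\|B^Te^{A^Tt}\|^2$. We choose $r\in(0,\varepsilon]$ and $\kappa>0$ such that $c_0\,\omega(r)\le\lambda/2$ and

$$
\frac{\gamma_j}\varepsilon-\frac\theta4\int\sigma(s_j)^2\,dt\ge\kappa
\qquad\text{for all } j,\text{ whenever }\gamma\in\Gamma,\ |s-s^*|_\infty\le r. \tag{5.1}
$$

This is possible by Lemma 3.1 and (3.3), because $\Gamma$ is compact and $\sigma^2$ is Lipschitz continuous. Set $U=\{p:|B^Tp-s^*|_\infty\le r\}$, and let $p\in U$ and $\gamma\in\Gamma$.

Prescribe $w\in Y$ and $\xi=\delta p(T)$. Equations (b), (e), (c), (a) of (3.1) determine, in this order, $\delta p$, $\delta\gamma$, $\delta v$ and $\delta x$. The functions $\sigma$, $\sigma'$, $N'$ and the set $\Gamma$ are bounded. Hence the resulting $h$, which is linear in $(\xi,w)$, satisfies

$$
|h|_Z\le C(|\xi|+|w|_Y) \tag{5.2}
$$

with $C$ independent of $z$. In particular $\delta x(T)=-M\xi+Sw$, with a matrix $M\in\mathbb R^{n\times n}$ and a uniformly bounded operator $S:Y\to\mathbb R^n$. The remaining equation (d) becomes

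$$
M\xi=Sw-G^{-1}w_4. \tag{5.3}
$$

To estimate $M$, take $w=0$. Then $y=B^Te^{A^T(T-t)}\xi$, and (a), (b) give $\frac d{dt}(\delta x\cdot\delta p)=\delta v\cdot y$. By (e) we have $\delta\gamma_j=a_j+b_j$, where

$$
a_j=\int\sigma(s_j)\,y_j\,dt,\qquad b_j=\theta\int\sigma(s_j)\chi(s_j)\,y_j\,dt .
$$

Integrating and inserting (c), we obtain

$$
\xi\cdot M\xi=-\int\delta v\cdot y\,dt
=\sum_{j=1}^m\Big(\frac{\gamma_j}\varepsilon\int\chi(s_j)\,y_j^2\,dt+a_j(a_j+b_j)\Big).
$$

Completing the square and applying the Cauchy–Schwarz inequality gives

$$
a_j(a_j+b_j)\ge-\frac{b_j^2}4\ge-\frac\theta4\int\sigma(s_j)^2\,dt\int\chi(s_j)\,y_j^2\,dt .
$$

We now use (5.1), then $\chi(s)\ge\chi(s^*)$ outside $E_r$ together with (2.2):

$$
\xi\cdot M\xi\ge\kappa\sum_{j=1}^m\int\chi(s_j)\,y_j^2\,dt
\ge\kappa\big(\lambda-c_0\,\omega(r)\big)|\xi|^2\ge\frac{\kappa\lambda}2|\xi|^2 .
$$

Thus $M$ is invertible and $\|M^{-1}\|\le2/(\kappa\lambda)$. For every $w\in Y$, equation (5.3) therefore has exactly one solution $\xi$, and $|\xi|\le C'|w|_Y$ with $C'$ independent of $z$. Together with (5.2) this proves the theorem. □
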